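# From Finite Token Games to Mean Field Routing: Sharp Approximation Rates for Top-1 Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field routing replaces the game among $T$ tokens competing for $N$ experts by one softmax fixed point. We determine the worst-case error of this replacement for Top-1 routing. The finite game is taken at its logit equilibrium, the stationary law of noisy best responses at inverse temperature $\beta$. The error is the $\ell_1$ distance between a token's exact and mean field routing probabilities, averaged over the batch. For linear congestion of strength $\lambda$, its supremum over all scores is
$$\Theta\Big(\min\Big\{1,\ \frac{\beta\lambda}{T},\ \frac{\sqrt{\beta\lambda N}}{T},\ \frac{N^2}{T}\Big\}\Big),$$
with absolute constants, for all $N\ge2$, $T\ge1$ and $\beta,\lambda>0$. When every expert must receive exactly $T/N$ tokens, the supremum is $\Theta(\min\{\sqrt{N/T},N^2/T\})$. For any nondecreasing $\lambda$-Lipschitz cost with $\beta\lambda\le T$ it is $O(\sqrt{N/T})$, and a rectified capacity cost attains the order $T^{-1/2}$. The upper bounds rest on a nonlinear analogue of Foster's theorem for electrical networks.

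## 1. Introduction

Tokens in a Mixture-of-Experts (MoE) layer compete for a limited supply of expert computation. Sen [1] models this competition as a mean field game [2, 3]: each token plays a softmax response to congestion prices, and the prices are set by the average response. The model is justified by a large batch, in which one token has little influence. But the number of experts grows along with the batch, so [1] calls for an analysis that is joint in $N$ and $T$.

The guarantees in [1] leave the comparison with the finite game open. The $O(1/\sqrt N+\sqrt{N/T})$ bound there compares aggregate loads with a continuum limit, and the $\varepsilon$-Nash bound holds the load fixed when a token deviates. Both arguments use $\beta\lambda<2$. Neither says whether the dense fixed point predicts where tokens go when each must choose one expert and pay for the congestion that actually results.

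We answer this question for the logit equilibrium of the finite Top-1 game. The scores are arbitrary: they need not be bounded, random or exchangeable. There are three results.

1. For linear congestion, we find the worst-case average error up to absolute constants, jointly in $N$, $T$ and $\beta\lambda$. It has order $1/T$ when the other parameters are fixed. It vanishes uniformly over all temperatures exactly when $N=o(\sqrt T)$.
2. For exact, equal capacities, we find the worst-case average error of Sinkhorn routing. The rate changes at $T\asymp N^3$.
3. For nondecreasing $\lambda$-Lipschitz costs with $\beta\lambda\le T$, we prove an $O(\sqrt{N/T})$ bound. The capacity-aware cost of [1] attains order $T^{-1/2}$, so it loses the fast rate of the linear cost.

## 2. MoE Routing as a Finite Game

Fix $T\ge1$ tokens, $N\ge2$ experts, scores $q_t(i)\in\mathbb R$, and $\beta,\lambda>0$. The congestion cost $C:\mathbb R\to\mathbb R$ is nondecreasing and $\lambda$-Lipschitz. The two costs of [1] are the **linear cost** $C(\rho)=\lambda\rho$ and the **capacity-aware cost** $C(\rho)=\lambda\max(0,\rho-\pi_{\rm lim})$.

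Token $t$ chooses an expert $a_t\in[N]$. With $n_i=\#\{t:a_t=i\}$, it pays $C(n_{a_t}/T)-q_t(a_t)$. We write
$$\gamma=\beta\lambda/T,$$
which bounds the change in a logit caused by one token.

**Definition 1 (Logit and Mean Field Equilibria)** *The **logit equilibrium** is the law*
$$\mu(a)\propto\exp\Big(\beta\sum_tq_t(a_t)-\beta\sum_i\sum_{k=1}^{n_i}C(k/T)\Big),$$
*with marginals $P_t(i)=\mu(a_t=i)$ and mean loads $M=\sum_tP_t$. The **mean field equilibrium** is the solution of*
$$p_t(i)\propto\exp\big(\beta[q_t(i)-C(m_i/T)]\big),\qquad m=\sum_tp_t .$$

The exponent of $\mu$ is $-\beta$ times Rosenthal's potential [4]. Hence $\mu$ is the stationary law when randomly chosen tokens repeatedly play softmax responses to the others [5, 6]. The matrix $p$ is the unique minimizer of the strictly convex potential in Appendix A.3.

We also consider **exact capacity**, where $N$ divides $T$. Here $\mu(a)\propto\exp(\beta\sum_tq_t(a_t))$ on assignments with all $n_i=T/N$. The mean field solution is the Sinkhorn matrix $p_t=\mathrm{softmax}(\beta q_t-\psi)$, with $\psi$ chosen so that all $m_i=T/N$.

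We measure the approximation by
$$\mathcal E=\frac1T\sum_t\|P_t-p_t\|_1,\qquad \mathcal D=\sum_t\mathrm{KL}(P_t\|p_t).$$
Pinsker's inequality and Cauchy–Schwarz give $\mathcal E\le\sqrt{2\mathcal D/T}$.

**Proposition 2 (Tilted Form)** *For the linear cost,*
$$\mu(a)\propto\prod_tp_t(a_t)\cdot\exp\Big(-\frac\gamma2\|n-m\|_2^2\Big),\tag{1}$$
*and every positive row-stochastic matrix $p$ arises from some scores. Under exact capacity, $\mu$ is $\bigotimes_tp_t$ conditioned on $n=m$.*

Thus the problem is to determine how far the marginals of independent choices move when their counts are pushed toward their own mean.

## 3. Theoretical Analysis

All proofs are in the Appendix. The symbols $\asymp$ and $\gtrsim$ hide absolute constants only.

**Theorem 3 (Linear Congestion)** *For the linear cost and all $N\ge2$, $T\ge1$, $\beta,\lambda>0$,*
$$\sup_q\mathcal E\ \asymp\ \min\Big\{1,\ \frac{\beta\lambda}{T},\ \frac{\sqrt{\beta\lambda N}}{T},\ \frac{N^2}{T}\Big\}.$$
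*Explicitly, every score matrix satisfies*
$$\mathcal D+\frac\gamma2\|M-m\|_2^2\le\frac32\,\gamma\min\{N,\beta\lambda\},\qquad \mathcal E\le\frac{6N^2}{T}.\tag{2}$$

**Remark 4** *Put $\kappa=\beta\lambda/N$, which is half the approximate effective contraction constant in [1]. Until it reaches order one, the worst-case error has order $(N/T)\min\{\kappa,\sqrt\kappa,N\}$. Its supremum over $\beta$ has order $\min\{1,N^2/T\}$.*

The mean field model also describes groups of tokens jointly.

**Corollary 5 (Propagation of Chaos)** *For the linear cost, let $S$ be a uniformly random set of $k\le T/2$ tokens and $\mu_S$ the law of their choices. Then*
$$\mathbb E_S\,\mathrm{KL}\Big(\mu_S\,\Big\|\bigotimes_{t\in S}p_t\Big)\le\frac{3\beta\lambda\,k(N+k)}{T^2}.$$

**Theorem 6 (Exact Capacity)** *Under exact capacity, every score matrix satisfies $\mathcal D\le N$ and $\mathcal E\le6N^2/T$. Moreover, for all $N\ge2$ dividing $T$,*
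$$\sup_q\mathcal E\asymp\min\big\{\sqrt{N/T},\ N^2/T\big\}.$$

**Theorem 7 (General and Capacity-Aware Costs)** *For every nondecreasing $\lambda$-Lipschitz cost and all scores,*
$$\mathcal D\le5N(1+\gamma),\qquad \mathcal E\le\sqrt{10N(1+\gamma)/T}.$$
*For the capacity-aware cost with $\pi_{\rm lim}=3/(2N)$, fix $\beta$, $\lambda$ and an even $N$, and let $T\to\infty$ through multiples of $2N$. Then*
$$\liminf\ \sqrt{T/N}\,\sup_q\mathcal E\ \ge\ \sqrt{\frac3{4\pi}}\Big(1-\Big(1+\frac{3\beta\lambda}{8N}\Big)^{-1/2}\Big).$$

The difficulty in these results is that each token faces its own effective prices, because the other tokens react to its presence. The next statement shows that one price vector serves all tokens, at a total error that does not grow with $T$.

**Proposition 8 (Common Prices)** *For every nondecreasing cost and all scores, there is $\varphi\in\mathbb R^N$ such that $Q_t=\mathrm{softmax}(\beta q_t-\varphi)$ satisfies*
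$$\sum_t\chi^2(P_t\|Q_t)\le N .$$
*For the linear cost, also $\sum_t\chi^2(P_t\|Q_t)\le\gamma N$ and $\sum_t\|P_t-Q_t\|_1\le2N$.*

The proof places one extra token at expert $i$. This displaces at most one token from $i$ in expectation, so the displacements sum to at most $N$ over all experts. We then show that each token's error is bounded by its own share of this sum.

## 4. Worst-Case Batches

The lower bounds combine a source of bias with an amplifier.

**Bias.** Suppose about $\max\{1,1/\gamma\}$ tokens choose between two experts with mean field probabilities $1/4$ and $3/4$. Their count is skewed, so the tilt in (1) moves its mean by a constant. Disjoint copies give an average error of order $N/T$, when the batch is large enough to supply them.

**Amplification.** Attach many such biased groups to the two ends of a chain of $L$ experts, in which neighbors share many undecided tokens. The biases drive a flow of order $L$ through all $L$ links. A system with $O(L)$ experts then has total error of order $L^2$. The chain uses $O(L^2\max\{1,L/\gamma\})$ tokens. Optimizing $L$ and the number of chains gives the remaining regimes of Theorem 3.

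Under exact capacity, the bias comes instead from thin parallel chains. These carry fractional flows in the mean field model but must carry integer flows in the finite game.

## 5. Related Work

The routing model is due to Sen [1]. Mouzouni [7] also treats routing as a mean field congestion game. Exact balance is used in BASE layers [8], and Kool, Maddison and Mnih [9] study random balanced assignments and Sinkhorn normalization for MoE training. Kleer [10] used log-concave polynomials, which are also our main tool, to sample from Gibbs distributions of congestion games.

For exact capacity and $N=2$, the comparison is the classical one between rejective and Poisson sampling, studied by Hájek [11]. For general $N$, the van der Waerden inequality [12] gives $\Pr_{\otimes p}(n=m)\ge\prod_im_i^{m_i}e^{-m_i}/m_i!$. This bounds the joint relative entropy and yields $\mathcal E=O(\sqrt{(N/T)\log(2T/N)})$. Barvinok [13] uses arguments of this kind for random matrices with given margins. Theorem 6 removes the logarithm, adds the faster regime, and shows that both regimes are optimal.

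For soft interactions, mean field theory often controls the free energy or the joint relative entropy, as in Basak and Mukherjee [14]. The joint relative entropy in (1) need not vanish as $T\to\infty$, so combining it with Pinsker's inequality cannot give a rate below $T^{-1/2}$. Lacker [15] and Ren and Wang [16] obtain the sharp $(k/T)^2$ entropy rate for $k$ out of $T$ exchangeable continuous particles, with model-dependent constants. Our bounds allow a different preference for every token and identify the optimal dependence of $\mathcal E$ on the number of states and the interaction strength. We know of no earlier result that does so.

Removing one token to compute its effective field is the cavity idea behind the Thouless–Anderson–Palmer equations [17]. The sum rule is modeled on Foster's theorem [18], which says that conductance times effective resistance, summed over the edges of a connected network, is one less than the number of nodes. The $N^2$ bound ends with a cut argument in the spirit of proximity theorems for separable convex optimization [19].

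## 6. Conclusion

With linear congestion, the dense mean field router predicts the finite Top-1 logit equilibrium to average accuracy $O(\sqrt{\beta\lambda N}/T)$, with no contraction assumption. Theorems 3 and 6 give the exact worst-case orders for linear costs and exact capacities. Theorem 7 shows that a kink in the cost changes the rate.

**Limitations and Future Directions** The results concern one layer with fixed scores and say nothing about perplexity. They average over tokens, so an individual token may have a larger error. Sharpness is in the worst case, and typical batches may do better. The proof of Proposition 8 uses that each token selects one expert, and we leave Top-$K$ routing open.

## Appendix A. Proofs

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. We use three published facts.

**(F1)** [20, Theorem 3.14 and Corollary 2.11] Let $f_1,\dots,f_N$ be positive log-concave sequences. Then the polynomial
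$$\sum_{\alpha_0+\dots+\alpha_N=d}\ \prod_{i=1}^Nf_i(\alpha_i)\,\frac{z^\alpha}{\alpha!}$$
is Lorentzian. This is the special case of the theorem for separable convex functions, which are M-convex on the discrete simplex. Derivatives in nonnegative directions preserve the Lorentzian property, and the Hessian of a Lorentzian quadratic has at most one positive eigenvalue.

**(F2)** (Laguerre; see [21].) If the real polynomial $\sum_kb_kz^k$ has only real zeros, so does $\sum_kb_ke^{-\gamma(k-h)^2/2}z^k$, for $\gamma\ge0$ and $h\in\mathbb R$.

**(F3)** [22, Theorem 4.19] Suppose a random set $A\subseteq[T]$ has a stable generating polynomial $\mathbb E\prod_{t\in A}\xi_t$ and takes every size with positive probability. Then $\Pr(t\in A\mid |A|=k)$ is nondecreasing in $k$.

### A.1. Proof of Proposition 2, and a Weighted Model

For the linear cost, the congestion term in the exponent of $\mu$ is $-\gamma\|n\|_2^2/2-\gamma T/2$. Also, $\beta q_t(i)=\log p_t(i)+\gamma m_i$ up to a constant depending on $t$. Completing the square gives (1). The same formula defines scores for any positive $p$. Under exact capacity, $\sum_t\psi_{a_t}$ is constant on $\{n=m\}$, which gives the last claim. ∎

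We work in a slightly more general model. Take weights $w_{ti}>0$ and positive log-concave sequences $f_i$. For $S\subseteq[T]$ and $y\in\mathbb Z_{\ge0}^N$, put
$$Z_S(y)=\sum_{a\in[N]^S}\ \prod_{t\in S}w_{ta_t}\prod_if_i(n_i(a)+y_i),\qquad Z=Z_{[T]}.$$
Let $\mu$ be the law proportional to the summands of $Z(0)$, with marginals $P_t$ and mean loads $M$. Let $\mu^i$ be the law proportional to the summands of $Z(e_i)$. Expectations are under $\mu$ unless marked otherwise. Define
$$e^{-\varphi_i}=\frac{Z(e_i)}{Z(0)}=\mathbb E\,\frac{f_i(n_i+1)}{f_i(n_i)},\qquad Q_t(i)\propto w_{ti}e^{-\varphi_i},$$
$$\delta_{ti}=\mu(a_t=i)-\mu^i(a_t=i),\qquad d_i=\sum_t\delta_{ti}=M_i-\mathbb E_{\mu^i}n_i .$$

The game of Definition 1 has $w_{ti}=e^{\beta q_t(i)}$ and $f_i(k)=\exp(-\beta\sum_{j=1}^kC(j/T))$.

Call the model *quadratic* if $f_i(k)=e^{-\gamma_i(k-h_i)^2/2}$ with $\gamma_i\in\{0,\gamma\}$ and $h_i\in\mathbb R$. By (1), the linear game is quadratic with $w=p$, $h=m$ and all $\gamma_i=\gamma$. We always use this representation for it. Replacing $e^{\beta q}$ by $p$ only shifts the prices in Proposition 8.

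### A.2. Proof of Proposition 8

**Lemma 9** *In the weighted model:*

*(a) For any $S$, let $G_{ij}=\dfrac{Z_S(0)Z_S(e_i+e_j)}{Z_S(e_i)Z_S(e_j)}$. The matrix $(1-G_{ij})_{i,j}$ is positive semidefinite.*

*(b) $0\le d_i\le1$ for every $i$.*

*(c) If the model is quadratic, then $\delta_{ti}\ge0$ for all $t,i$.*

**Proof** (a) Apply $\prod_{t\in S}(\sum_{i\ge1}w_{ti}\partial_i)$ to the polynomial in (F1) with $d=|S|+2$. The result is a quadratic with Hessian $(Z_S(e_i+e_j))_{0\le i,j\le N}$, where $e_0=0$. This matrix has at most one positive eigenvalue, and its corner entry $Z_S(0)$ is positive. The Schur complement of that entry is therefore negative semidefinite. Rescaling its rows and columns gives (a).

(b) The density $d\mu^i/d\mu$ is a nonincreasing function of $n_i$. Hence $n_i$ is stochastically smaller under $\mu^i$, and $d_i\ge0$.

For $0\le k\le T$, let $r(k)>0$ be the total weight of assignments with $n_i=k$, omitting the factor $f_i$. Fix $1\le k<T$. Replace $f_i(j)$ by $e^{-s(j-k-1)^2}$ and let $s\to\infty$. Then $Z(ye_i)\to r(k+1-y)$ for $y=0,1,2$, so the inequality $G_{ii}\le1$ from (a) gives $r(k)^2\ge r(k-1)r(k+1)$.

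Now restore $f_i$. The mass function of $n_i$ under $\mu$ is proportional to $r(k)f_i(k)$. That of $n_i+1$ under $\mu^i$ is proportional to $r(k-1)f_i(k)$. Since $r(k-1)/r(k)$ is nondecreasing, the second law dominates the first. Thus $d_i\le1$.

(c) Fix $i$. For $j\ne i$, the polynomial $H_j(z)=\sum_k\binom dkf_j(k)(z/d)^k$ has only real zeros by (F2), and $H_j^{(k)}(0)\to f_j(k)$ as $d\to\infty$.

Let $D_t=\sum_{j\ne i}w_{tj}\partial_{z_j}$. If $F$ is stable, factoring it in each $z_j$ shows that $\operatorname{Im}(D_tF/F)\le0$ on the product of upper half-planes. Hence $(w_{ti}\xi_t-D_t)F$ is stable. Apply these $T$ operators to $\prod_{j\ne i}H_j(z_j)$, set $z=0$, and let $d\to\infty$. By Hurwitz's theorem, the nonzero polynomial
$$\sum_{A\subseteq[T]}(-1)^{T-|A|}\,\nu(A)\prod_{t\in A}\xi_t$$
is stable. Here $\nu(A)$ is the weight, omitting $f_i$, of the assignments that send exactly the tokens in $A$ to $i$.

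A real stable polynomial stays stable when all its variables change sign, so (F3) applies to the law proportional to $\nu$. Thus $\Pr(a_t=i\mid n_i=k)$ is nondecreasing in $k$. This conditional probability is the same under $\nu$, $\mu$ and $\mu^i$. Since $n_i$ is stochastically smaller under $\mu^i$ than under $\mu$, (c) follows. ∎

The next lemma contains Proposition 8.

**Lemma 10** *In the weighted model, $\sum_t\chi^2(P_t\|Q_t)\le\sum_id_i\le N$. If the model is quadratic, then also*
$$\sum_t\chi^2(P_t\|Q_t)\le\gamma\sum_id_i,\qquad \sum_id_i\le\gamma T,\qquad \sum_t\|P_t-Q_t\|_1\le2N .$$

**Proof** Fix $t$ and take $S=[T]\setminus\{t\}$. By Lemma 9(a), there are vectors $u_i$ with $G_{ij}=1-\langle u_i,u_j\rangle$. Put $\bar u=\sum_iP_t(i)u_i$, and define the positive numbers
$$g_i=\sum_jP_t(j)G_{ij}=1-\langle u_i,\bar u\rangle,\qquad \bar g=\sum_iP_t(i)g_i=1-\|\bar u\|^2 .$$
We have $P_t(i)=w_{ti}Z_S(e_i)/Z(0)$ and
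$$Z(e_i)=\sum_jw_{tj}Z_S(e_i+e_j)=g_i\,Z_S(e_i)\,Z(0)/Z_S(0).$$
Since $\mu^i(a_t=i)=w_{ti}Z_S(2e_i)/Z(e_i)$, it follows that
$$Q_t(i)=P_t(i)\frac{g_i}{\bar g},\qquad \delta_{ti}=P_t(i)\frac{g_i-G_{ii}}{g_i}.$$
Expanding the inner products gives
$$g_i-G_{ii}=\|u_i-\bar u\|^2+(\bar g-g_i),\qquad \bar g-g_i=\langle u_i-\bar u,\bar u\rangle.\tag{3}$$

Write $\delta_t=\sum_i\delta_{ti}$ and $\chi=\chi^2(P_t\|Q_t)$. The two usual formulas for $\chi^2$ read
$$\chi=\sum_iP_t(i)\frac{\bar g-g_i}{g_i}=\sum_iP_t(i)\frac{(\bar g-g_i)^2}{\bar g\,g_i}.$$
By the first formula and (3),
$$\delta_t-\chi=\sum_iP_t(i)\frac{\|u_i-\bar u\|^2}{g_i}\ge0 .$$
Summing over $t$ and using Lemma 9(b) proves the first claim.

The second formula, (3) and Cauchy–Schwarz give $\bar g\chi\le\|\bar u\|^2(\delta_t-\chi)$. Since $\bar g+\|\bar u\|^2=1$, this says
$$\chi\le\|\bar u\|^2\,\delta_t .$$

Now let the model be quadratic, and put $U=f_i(n_i+1)/f_i(n_i)$ in the system with tokens $S$. Then $f_i(n_i+2)/f_i(n_i)=e^{-\gamma_i}U^2$. Taking expectations in that system,
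$$G_{ii}=e^{-\gamma_i}\,\frac{\mathbb EU^2}{(\mathbb EU)^2}\ge e^{-\gamma}.$$
Hence $\|\bar u\|^2\le\max_i\|u_i\|^2\le\gamma$, and $\chi\le\gamma\delta_t$. By Jensen's inequality and $\bar g\le1$,
$$\delta_t=1-\sum_iP_t(i)\frac{G_{ii}}{g_i}\le1-\frac{e^{-\gamma}}{\bar g}\le\gamma .$$
Finally, (3) and Lemma 9(c) give
$$\|P_t-Q_t\|_1=2\sum_{i:\,g_i<\bar g}P_t(i)\frac{\bar g-g_i}{\bar g}\le2\sum_{i:\,g_i<\bar g}\delta_{ti}\le2\delta_t .$$
Summing these three bounds over $t$ completes the proof. ∎

### A.3. Proof of Theorem 3: Upper Bounds

For convex functions $\Phi_i$ and a row-stochastic matrix $R$ with loads $r=\sum_tR_t$, define the mean field potential
$$\mathcal F(R)=\sum_{t,i}R_t(i)\log\frac{R_t(i)}{w_{ti}}+\sum_i\Phi_i(r_i).$$
For any $\psi\in\mathbb R^N$, put $Q^\psi_t(i)\propto w_{ti}e^{-\psi_i}$. Up to a constant independent of $R$,
$$\mathcal F(R)=\sum_t\mathrm{KL}(R_t\|Q_t^\psi)+\sum_i\big[\Phi_i(r_i)-\psi_ir_i\big].\tag{4}$$
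Let $B_i(x)=\Phi_i(x)-\psi_ix-\inf_y[\Phi_i(y)-\psi_iy]$. Since $\mathrm{KL}\le\chi^2$,
$$\mathcal F(P)-\min\mathcal F\le\sum_t\chi^2(P_t\|Q^\psi_t)+\sum_iB_i(M_i).\tag{5}$$

**Quadratic models.** Take $\Phi_i(x)=\gamma_i(x-h_i)^2/2$. Let $\mathbb E_s$ denote expectation under $\mu$ tilted by $e^{-sn_i}$. Then
$$\varphi_i=-\log\mathbb E\,e^{-\gamma_i(n_i-h_i+1/2)}=\int_0^{\gamma_i}\big(\mathbb E_sn_i-h_i+\tfrac12\big)\,ds .$$
On this interval $\mathbb E_sn_i$ decreases from $M_i$ to $M_i-d_i$. Therefore
$$\varphi_i=\gamma_i\big(M_i-h_i+\tfrac12-\tau_i\big)\quad\text{for some }\tau_i\in[0,d_i].\tag{6}$$
With $\psi=\varphi$ we get $B_i(M_i)=\gamma_i(\frac12-\tau_i)^2/2\le\gamma/8$. By (5) and Lemma 10, every quadratic model satisfies
$$\mathcal F(P)\le\mathcal F(R)+\tfrac98\gamma N\quad\text{for every row-stochastic }R.\tag{7}$$
This extends to nonnegative weights with no zero row, by approximation and lower semicontinuity of relative entropy.

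**The entropy bound.** In the linear game, $\min\mathcal F=\mathcal F(p)=0$ and $\mathcal F(P)=\mathcal D+\frac\gamma2\|M-m\|_2^2$. Take $\psi_i=\varphi_i-\gamma/2$, so that $Q^\psi=Q$. By (6), $B_i(M_i)=\gamma\tau_i^2/2\le\gamma d_i/2$. Then (5) and Lemma 10 give
$$\mathcal F(P)\le\tfrac32\gamma\sum_id_i\le\tfrac32\gamma\min\{N,\gamma T\}.$$
This is the first bound in (2). It implies $\mathcal E\le\sqrt3\min\{\beta\lambda,\sqrt{\beta\lambda N}\}/T$.

**The $N^2$ bound.** Put $v=M-m-\tau$ and $r=\sum_tQ_t$. By (6), $Q_t(i)\propto p_t(i)e^{-\gamma v_i}$. By Lemma 10,
$$\|r-m-v\|_1\le\|r-M\|_1+\|\tau\|_1\le3N .$$
Order the experts so that $v_1\ge\dots\ge v_N$. The ratio $Q_t(i)/p_t(i)$ is then nondecreasing in $i$. So the partial sums of $p_t-Q_t$ are nonnegative, and the largest equals $\|p_t-Q_t\|_1/2$. Consequently,
$$\sum_t\|p_t-Q_t\|_1\le2\sum_{k=1}^{N-1}\ \sum_{i\le k}(m_i-r_i).$$
If $v_k\ge0$, the inner sum is at most $\sum_{i\le k}(m_i+v_i-r_i)\le3N$. If $v_k<0$, it equals $\sum_{i>k}(r_i-m_i)\le\sum_{i>k}(r_i-m_i-v_i)\le3N$. Thus $T\mathcal E\le6N(N-1)+2N\le6N^2$. Together with $\mathcal E\le2$, this proves the upper bounds. ∎

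### A.4. Proof of Theorem 3: Lower Bound

Keep $\gamma$ fixed. For a row-stochastic matrix $p$, let $\mathcal S(p)=\sum_t\|P_t-p_t\|_1$ under the law (1). This quantity is continuous in $p$, so we may allow zero entries. It is additive over disjoint systems, and is unchanged by adding deterministic tokens or unused experts. By Proposition 2, it suffices to find $p$ with at most $T$ tokens and $N$ experts such that
$$\mathcal S(p)\gtrsim\min\{T,\ \gamma T,\ \sqrt{\gamma TN},\ N^2\}.\tag{8}$$

**Lemma 11 (Bias)** *Let $Y=\mathrm{Bin}(k,\frac14)-k/4$ and $\varepsilon(k,\alpha)=-\mathbb E[Ye^{-\alpha Y^2}]/\mathbb E[e^{-\alpha Y^2}]$. There are absolute constants $c_0,c_1\in(0,1]$ such that, with $k_\gamma=\max\{1,\lfloor c_0/\gamma\rfloor\}$,*
$$c_1\min\{1,\gamma k\}\le\varepsilon(k,\alpha)\le1\qquad\text{for }1\le k\le k_\gamma,\ \alpha\in\{\gamma/2,\gamma\}.$$

**Proof** Direct calculation gives $\varepsilon(1,\alpha)=\frac14-(1+3e^{\alpha/2})^{-1}$, which settles $k=1$. If $k>1$, then $\alpha k\le c_0$. With $\zeta(\theta)=\frac14e^{3\mathrm i\theta/4}+\frac34e^{-\mathrm i\theta/4}$, we have
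$$\mathbb E[Ye^{\mathrm i\theta Y}]=\tfrac{3k}{16}\big(e^{3\mathrm i\theta/4}-e^{-\mathrm i\theta/4}\big)\zeta(\theta)^{k-1}.$$
The difference in parentheses has real part $-\theta^2/4+O(\theta^4)$ and imaginary part $O(|\theta|)$. Also $|\zeta|\le1$, $|\zeta-1|\le\theta^2$ and $|\operatorname{Im}\zeta|\le|\theta|^3$. Hence $|\zeta^{k-1}-1|\le k\theta^2$ and $|\operatorname{Im}\zeta^{k-1}|\le k|\theta|^3$.

So the display has real part $\frac{3k}{16}(-\theta^2/4+O(k\theta^4))$, uniformly in $\theta$. Averaging over $\theta\sim\mathcal N(0,2\alpha)$ gives
$$\mathbb E[Ye^{-\alpha Y^2}]=-\tfrac3{32}\alpha k+O(\alpha^2k^2).$$
The denominator of $\varepsilon$ lies in $[e^{-\alpha k},1]$. Taking $c_0$ small proves the lemma. ∎

Note that $\gamma k_\gamma\ge c_0/2$.

**Disjoint pairs.** Two experts sharing $k$ tokens with probabilities $(\frac14,\frac34)$ have $\mathcal S=2\varepsilon(k,\gamma)$. Take $r=\min\{\lfloor N/2\rfloor,T\}$ such pairs, with $k=\min\{k_\gamma,\lfloor T/r\rfloor\}$. This gives
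$$\mathcal S\gtrsim\min\{N,T,\gamma T\}.\tag{9}$$

**A chain.** Let $L\ge1$ be an integer. Put $k=k_\gamma$ and $\varepsilon=\varepsilon(k,\gamma/2)$, so that $\varepsilon_0\le\varepsilon\le1$ with $\varepsilon_0=c_0c_1/2$. Let $K$ be a large absolute integer constant, and set
$$F=\varepsilon KL,\qquad s=\big\lceil\max\{2F,F^2/\gamma\}\big\rceil .$$
The system has chain experts $0,\dots,L$, together with $KL$ left leaf experts and $KL$ right leaf experts. Its tokens are as follows.

- For $1\le j\le L$, link $j$ has $s$ tokens, each uniform on $\{j-1,j\}$. We call $j$ their *forward* choice.
- Each left leaf has $k$ tokens. They choose expert $0$ (forward) with probability $\frac14$, and the leaf otherwise.
- Each right leaf has $k$ tokens. They choose the leaf (forward) with probability $\frac14$, and expert $L$ otherwise.

Let $J_j$ be the number of forward choices on link $j$, minus its mean under $\bigotimes_tp_t$. Define $J_0$ and $J_{L+1}$ likewise for all left and all right leaf tokens. Then $n_j-m_j=J_j-J_{j+1}$ for $0\le j\le L$.

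**Eliminating the leaves.** In (1), each leaf contributes a factor $e^{-\gamma Y^2/2}$, where $Y$ is the centered forward count of its own tokens. Absorb this factor into the law of that count. By (F2), the resulting law has a real-rooted generating polynomial. It is therefore the law of a sum of $k$ independent Bernoulli variables, whose means add up to $k/4-\varepsilon$.

Give the leaf's tokens these forward probabilities as new weights, and merge all leaves into one expert with $\gamma_i=0$. Keep the factors of the chain experts unchanged. The result is a quadratic model with $L+2$ experts in which $(J_0,\dots,J_{L+1})$ has the same law as before. Write $P'$ for its marginals and $\bar J_j=\mathbb EJ_j$. Its weight rows are probability vectors, so all terms in
$$\mathcal F(P')=\sum_t\mathrm{KL}(P'_t\|w_t)+\frac\gamma2\sum_{j=0}^L(\bar J_j-\bar J_{j+1})^2$$
are nonnegative.

Let $R$ agree with $w$ on leaf tokens and give each link token forward probability $\frac12-F/s$. Under $R$, every $J_j$ has mean $-F$. Using $\mathrm{KL}\le\chi^2$, we get $\mathcal F(R)\le4LF^2/s\le4\gamma L$. By (7),
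$$\mathcal F(P')\le4\gamma L+\tfrac98\gamma(L+2)\le8\gamma L.\tag{10}$$

**The flow through the chain.** Suppose $\bar J_0>-F/2$. We show that the left leaf tokens then contribute at least $c_2\gamma KL$ to $\mathcal F(P')$, for an absolute $c_2>0$.

- If $\gamma\le45$, Pinsker's inequality and Cauchy–Schwarz bound their contribution below by $2(F/2)^2/(KLk)=\varepsilon^2KL/(2k)$. Here $1/k\ge\min\{1,\gamma\}\ge\gamma/45$.
- If $\gamma>45$, then $k=1$ and each forward weight is $x=(1+3e^{\gamma/4})^{-1}\le e^{-\gamma/4}$. The forward marginals average more than $\frac14-\frac\varepsilon2\ge\frac18$. Binary relative entropy satisfies $\mathrm{KL}(y\|x)\ge y\log(1/x)-\log2$. So the contribution is at least $KL(\gamma/32-\log2)\ge\gamma KL/64$.

Choose $K>\max\{8/c_2,10/\varepsilon_0\}$. The supposition then contradicts (10), so $\bar J_0\le-F/2\le-5L$.

By (10) we also have $\sum_j(\bar J_j-\bar J_{j+1})^2\le16L$. Hence $|\bar J_j-\bar J_0|\le4L$, and so $\bar J_j\le-L$, for $1\le j\le L$. In the original system this gives
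$$\mathcal S\ge2\sum_{j=1}^L|\bar J_j|\ge2L^2 .$$

**Choice of $L$.** For an absolute constant $A\ge1$, one chain uses at most $AL$ experts and $AL^2\max\{1,L/\gamma\}$ tokens. Put
$$L=\big\lfloor\min\{N/A,\ T/N,\ \sqrt{\gamma T/N}\}\big\rfloor .$$
If $L\ge1$, take $\lfloor N/(AL)\rfloor$ disjoint chains. They use at most $NL\max\{1,L/\gamma\}\le T$ tokens and give $\mathcal S\ge NL/A$, which implies (8).

If $L=0$, then $N<A$, $T<N$ or $\gamma T<N$. In each case the minimum in (8) is at most $A\min\{N,T,\gamma T\}$, and (9) suffices. ∎

### A.5. Proof of Corollary 5

Reveal the tokens in uniformly random order, and put $y_t=e_{a_t}-p_t$. Condition on the choices of a set $A$ of $j$ tokens. The remaining tokens form a quadratic model with $w=p$ and $h=m-\sum_{t\in A}e_{a_t}$. Applying (7) with $R=p$ gives
$$\sum_{t\notin A}\mathrm{KL}\big(\mu(a_t\in\cdot\mid a_A)\,\big\|\,p_t\big)\le\frac98\gamma N+\frac\gamma2\Big\|\sum_{t\in A}y_t\Big\|_2^2 .$$
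For uniformly random $A$, the squared norm has mean at most $2j+(j/T)^2\,\mathbb E\|n-m\|_2^2$. Under the product law, $\|n-m\|_2^2$ has mean at most $T$. The tilt in (1) is a decreasing function of this quantity, so it can only lower that mean. Hence the squared norm has mean at most $3j$.

By the chain rule, the expected relative entropy of the first $k$ tokens is at most
$$\sum_{j=0}^{k-1}\frac{\frac98\gamma N+\frac32\gamma j}{T-j}\le\frac{3\gamma k(N+k)}{T}.\qquad∎$$

### A.6. Proof of Theorem 6

**Upper bounds.** Fix the Sinkhorn matrix $p$ and let $\gamma\to\infty$ in (1). Since $m$ is integral, the law converges to the exact capacity law, and $\|M-m\|_1=O_p(e^{-\gamma/2})$. The bound $\mathcal E\le6N^2/T$ passes to the limit.

For finite $\gamma$, the relation $Q_t\propto p_te^{-\varphi}$ gives
$$\mathcal D=\sum_t\mathrm{KL}(P_t\|Q_t)-\sum_t\mathrm{KL}(p_t\|Q_t)-\langle M-m,\varphi\rangle\le N-\langle M-m,\varphi\rangle .$$
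By (6), $|\varphi_i|\le\gamma(T+1)$, so the last term tends to zero. Thus $\mathcal D\le N$ in the limit, and $\mathcal E\le\sqrt{2N/T}$.

**Lower bound.** Put $s=T/N$. It suffices to construct tokens whose mean loads are integers at most $s$, since deterministic tokens can fill the remaining capacity. Zero entries are allowed, because mixing $p$ with the uniform matrix preserves its loads and the error is continuous in $p$. We need $T\mathcal E\gtrsim N\min\{N,\sqrt s\}$.

Two tokens with probabilities $(\frac14,\frac34)$ and $(\frac34,\frac14)$ on a pair of experts have conditional marginals $(\frac1{10},\frac9{10})$ and $(\frac9{10},\frac1{10})$. Disjoint pairs give $T\mathcal E\gtrsim N$, which suffices if $\min\{N,\sqrt s\}<400$.

Otherwise let $k$ be the largest multiple of $4$ not exceeding $\min\{N,\sqrt s\}/100$. Put
$$L=\lfloor N/2\rfloor,\qquad h=\lfloor s/2\rfloor,\qquad \ell=\lceil16+8Lk/s\rceil .$$
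Join two experts $u,v$ by the following internally disjoint chains, all oriented from $u$ to $v$.

- One thick chain has $L$ links. Each link has $2h$ tokens, uniform on its endpoints.
- Each of $k$ thin chains has $\ell$ links. Each link has one token, which chooses its forward endpoint with probability $\frac14$ and its other endpoint otherwise.

The mean loads are $2h$, $1$, $h+3k/4$ and $h+k/4$, all integers at most $s$. The number of experts is at most $L+1+16k+8Lk^2/s\le N$.

Condition on $n=m$. On each thin chain, either all tokens go forward or none do. If $B$ thin chains go forward, every thick link has $h+k/4-B$ forward tokens. Therefore
$$\Pr(B=j)\propto\binom kj3^{-\ell j}\binom{2h}{h+k/4-j}^L .$$
For integers $0\le y\le h/4$, we have $\binom{2h}{h+y}/\binom{2h}h\ge(1-2y/h)^y\ge e^{-4y^2/h}$. Comparing with the term $j=0$ and using $h\ge s/4$,
$$\Pr(B\ge k/8)\le2^k\,3^{-\ell k/8}\,e^{Lk^2/s}\le e^{-k}\le\tfrac1{16}.$$
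Hence $\mathbb EB\le3k/16$. The mean forward count of every thick link exceeds $h$ by at least $k/16$, so $T\mathcal E\ge Lk/8\gtrsim N\min\{N,\sqrt s\}$. ∎

### A.7. Proof of Theorem 7

**Upper bound.** Put $c(x)=\beta C(x/T)$, which is nondecreasing and $\gamma$-Lipschitz. Take $w=e^{\beta q}$ and $\Phi_i(x)=\int_0^xc$. Identity (4) with $\psi_i=c(m_i)$ shows that $p$ minimizes $\mathcal F$ and that $\mathcal D\le\mathcal F(P)-\mathcal F(p)$. By Lemma 10 and (5) with $\psi=\varphi$, it remains to prove $B_i(M_i)\le4+5\gamma$.

Drop the index $i$. Since $e^{-\varphi}=\mathbb Ee^{-c(n+1)}$, there is a point $x_*$ with $c(x_*)=\varphi$, and $B(x)=\int_{x_*}^x(c-\varphi)$. The density $d\mu^i/d\mu$ equals $e^{-B'(n+1)}$ and has mean one. So Lemma 9(b) gives
$$\mathbb E\Big[(n+1-x_*)\big(1-e^{-B'(n+1)}\big)\Big]\le1 .$$
For real $u$, the number $1-e^{-u}$ has the sign of $u$ and modulus at least $\frac12\min\{|u|,1\}$. Let $\tilde B$ be the convex function with $\tilde B(x_*)=0$ whose derivative is $B'$ clipped to $[-1,1]$. Then $\tilde B(x)\le|x-x_*|\min\{|B'(x)|,1\}$. Jensen's inequality gives
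$$\tilde B(M+1)\le\mathbb E\tilde B(n+1)\le2 .$$

Between $x_*$ and $M+1$, the set where $|B'|>1$ is therefore an interval of length at most $2$. Since $B'$ is $\gamma$-Lipschitz, $B(M+1)\le2+2\gamma$. A nonnegative function on $\mathbb R$ with $\gamma$-Lipschitz derivative satisfies $|B'|\le\sqrt{2\gamma B}\le B+\gamma/2$. Hence
$$B(M)\le B(M+1)+|B'(M+1)|+\gamma/2\le4+5\gamma .$$

**Lower bound.** Pair the experts. Give each pair $2T/N$ tokens with weights $(\frac34,\frac14)$ on that pair and zero elsewhere. Both equilibria are continuous in the weights, so this instance is a limit of instances with finite scores.

The mean field prices are zero, and $p$ equals the weights. The first expert of each pair has load exactly $T\pi_{\rm lim}$. Let $Y$ be its centered count. Under the product law, $Y$ has variance $\sigma^2=3T/(8N)$.

The logit equilibrium tilts this law by $\exp(-\gamma Y_+(Y_++1)/2)$ and by a factor from the second expert. That factor is at most one and tends to one in probability. Put $\alpha=\gamma\sigma^2=3\beta\lambda/(8N)$, and let $X$ be standard normal. The central limit theorem and uniform integrability give
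$$\frac{\mathbb E_\mu Y}{\sigma}\longrightarrow\frac{\mathbb E[Xe^{-\alpha X_+^2/2}]}{\mathbb E[e^{-\alpha X_+^2/2}]}=-\sqrt{\frac2\pi}\Big(1-\frac1{\sqrt{1+\alpha}}\Big).$$
Tokens in a pair have identical marginals, so $T\mathcal E=N|\mathbb E_\mu Y|$. Substituting the value of $\sigma$ gives the stated bound. ∎
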